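# Sharp bounds for estimating the self-similarity index of trifractional Brownian motion under drift and rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact asymptotic minimax risk for estimating the self-similarity index $HK$ of a trifractional Brownian motion from $N=2^n$ equidistant observations that contain an unknown drift of bounded energy. Over compact parameter sets, the mean squared error is $4\pi^2/(H(1-2HK)\log^4N)$ for $HK<1/2$, and $24\pi^2/(7H\log^3N\log\log N)$ for $|HK-1/2|\le 1/\log N$. For $HK>1/2$, no estimator is consistent for all such drifts. Hence the range $HK\le1/2$ of Han's Gladyshev estimator cannot be enlarged without losing robustness to drift. For $HK<1/2$, its rate $1/\log N$ can be squared, but it is optimal if the observations also undergo an unknown bi-Lipschitz time change. For drift-free observations rounded to a step $N^{-r}$, $r\ge1$, we find the exact risk for all $H$ and $K$. It is again of order $\log^{-4}N$.

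## 1 Introduction

Baxter [1] and Gladyshev [4] discovered that the weighted quadratic variation of a Gaussian process often has a deterministic limit. As a result, the self-similarity index of a fractional Brownian motion can be read off from one trajectory. Norvaiša [10] extended Gladyshev's theorem to a class containing the bifractional Brownian motion, and Han and Schied [7] studied the associated estimator pathwise.

The *trifractional Brownian motion* $Z=Z_{H,K}$, due to Lei and Nualart [8] and Ma [9], lies outside this class. For $H,K\in(0,1)$, it is the centered Gaussian process with covariance
$$t^{2HK}+s^{2HK}-(t^{2H}+s^{2H})^K,\qquad s,t\ge0 .$$
It is $HK$-self-similar, yet its trajectories are smooth away from the origin. Han [6] proved that its weighted quadratic variation has critical exponent $\min(2HK,1)$. For $Y_k=Z(k/N)$ and $N=2^n$, the *Gladyshev estimator*
$$\ell_N=-\frac{1}{2\log N}\log\sum_{k=1}^N(Y_k-Y_{k-1})^2\tag{1.1}$$
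therefore converges to $HK$ if $HK\le1/2$ [6, Corollary 2.6], and to $1/2$ otherwise.

Prakasa Rao [11] used this result to prove that trifractional Brownian motions with different indices in $(0,1/2]$ have singular laws. Wu and Peng [15] recently proposed estimators of $HK$ based on the Lamperti transformation, supported by ergodic arguments and simulations. Neither paper gives rates or lower bounds. The closest minimax results known to us concern other processes. Gloter and Hoffmann [5] found the polynomial rate for a fractional Brownian motion observed with noise. Qaqish, Banerjee and Li [12] found logarithmic minimax rates, up to constants, for a stationary process with squared exponential covariance observed with noise.

The estimator (1.1) is slow and has a restricted range, but it is robust: it remains consistent when an unknown drift of finite energy is added to $Z$. We ask how far its range and its rate can be improved if this property is to be kept, and we answer with exact constants. The same method treats data that contain no drift but are recorded with finite precision.

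## 2 Statement of main results

Throughout, $N=2^n$, $L=\log N$ and $t_k=k/N$. For $R>0$, let $\mathcal F_R$ be the set of absolutely continuous functions on $[0,1]$ with $f(0)=0$ and *energy* $\int_0^1f'(t)^2dt\le R^2$. Equivalently, these are the continuous functions vanishing at zero whose dyadic quadratic variation is at most $R^2/N$ for every $N$. We observe
$$Y_k=Z_{H,K}(t_k)+f(t_k),\qquad k=0,\dots,N,\tag{2.1}$$
where $H$, $K$ and the deterministic function $f\in\mathcal F_R$ are unknown. For $\Theta\subset(0,1)^2$ and a positive function $\sigma_N^2$ on $\Theta$, the *normalized minimax risk* is
$$\mathcal R_N(\Theta)=\inf_{\hat h}\ \sup_{(H,K)\in\Theta}\ \sup_{f\in\mathcal F_R}\frac{\mathbb E(\hat h-HK)^2}{\sigma_N^2(H,K)}.\tag{2.2}$$
The infimum runs over all measurable functions of the observations.

Theorem 2.1 treats the model (2.1), and Theorem 2.2 treats rounded data. Both are proved in Section 3. Proposition 2.3 then gives a model in which (1.1) itself has the optimal rate.

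**Theorem 2.1.** *Let $R>0$.*

1. *If $\Theta\subset\{(H,K)\in(0,1)^2:HK<1/2\}$ is compact with nonempty interior, then $\mathcal R_N(\Theta)\to1$ for*
$$\sigma_N^2=\frac{4\pi^2}{H(1-2HK)\,L^4}.$$
2. *If $I\subset(1/2,1)$ is a compact interval of positive length and $\Theta_N=\{(H,K):H\in I,\ |HK-1/2|\le1/L\}$, then $\mathcal R_N(\Theta_N)\to1$ for*
$$\sigma_N^2=\frac{24\pi^2}{7H\,L^3\log L}.$$
3. *If $1/2<H_0K_0<H_1K_1$, then no sequence of estimators converges in probability to $H_iK_i$ under $(H_i,K_i,f)$ for both $i=0,1$ and every $f\in\mathcal F_R$.*

The constants do not depend on $R$. The parameter set in part 1 may be arbitrarily small, so the lower bound holds near every point. The next theorem shows that the barrier $L^{-4}$ is present even without drift.

**Theorem 2.2.** *Let $r\ge1$, and let $Y_k$ be $Z_{H,K}(t_k)$ rounded to the nearest multiple of $N^{-r}$. Define $\mathcal R_N$ by (2.2) without the supremum over $f$. If $\Theta\subset(0,1)^2$ is compact with nonempty interior, then $\mathcal R_N(\Theta)\to1$ for*
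$$\sigma_N^2=\frac{\pi^2}{2H\,J\,L^4},\qquad J=\min_{\beta\in\mathbb R}\int_0^1\int_0^{1+r-(1+HK)x}(2x-\beta y)^2\,dy\,dx .$$

In particular, indices above $1/2$ can be estimated when there is no drift. None of our lower bounds is claimed for exact, drift-free observations.

For $\kappa>1$, let $\mathcal C_\kappa$ be the set of functions $\phi$ on $[0,1]$ with $\phi(0)=0$ whose difference quotients lie in $[1/\kappa,\kappa]$.

**Proposition 2.3.** *Let $Y_k=Z_{H,K}(\phi(t_k))+f(t_k)$, and let $\Theta$ be as in part 1 of Theorem 2.1. Uniformly over $\Theta\times\mathcal C_\kappa\times\mathcal F_R$, we have $\mathbb E(\ell_N-HK)^2\asymp L^{-2}$. For large $N$, every estimator has maximal mean squared error at least $cL^{-2}$ over this set, where $c>0$. If $HK=1/2$, then $\mathbb E(\ell_N-HK)^2=O(L^{-2}\log^2L)$.*

*Proof.* Put $h=HK$ and $V=N^{2h}\sum_k(Y_k-Y_{k-1})^2$, so that $\ell_N-h=-(\log V)/(2L)$. By self-similarity, $\|Z(t)\|_2$ and $\|Z'(t)\|_2$ are constant multiples of $t^h$ and $t^{h-1}$. For $h\le1/2$ this gives
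$$\mathbb EV\le C\sum_{k\le N}k^{2h-2}+R^2,$$
which is bounded on $\Theta$ and is $O(L)$ if $h=1/2$. Moreover, $V\ge(N^hY_1)^2$, and $N^hY_1$ is normal with variance bounded below. Hence $\mathbb P(V\le x)\le C\sqrt x$ and $\mathbb P(V\ge e)\ge c$. It follows that $c\le\mathbb E\log^2V\le C\log^2(2+\mathbb EV)$, which proves the assertions on $\ell_N$.

Now take $(H,K)$ in the interior of $\Theta$ and $\varepsilon=(\log\kappa)/L$. Let $\phi(t)=t^{1+\varepsilon}$ on $[1/N,1]$, extended linearly to the origin. Then $\phi\in\mathcal C_\kappa$ for large $N$. The vectors $(Z_{H,K}(\phi(t_k)))_k$ and $(Z_{(1+\varepsilon)H,K}(t_k))_k$ have the same law, while the two indices differ by $\varepsilon h$. So every estimator has mean squared error at least $(\varepsilon h/2)^2$ in one of the two cases. $\square$

The following heuristic explains the rates. At time $t=e^{-u}$ and frequency $\lambda$ in the variable $u$, the process has power about $e^{-2HKu-\pi|\lambda|/(2H)}$. A drift can have power about $e^{-u}$. For $HK<1/2$, the process is therefore visible on a triangle of area of order $L^2$ in the $(u,\lambda)$-plane. Each unit of area carries information of order $L^2$ about $HK$. At $HK=1/2$ the triangle collapses to a strip of width of order $\log L$, and the constant depends on how much energy a drift needs to conceal a change of the parameter.

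## 3 Proofs

The lower bounds combine the van Trees inequality [3] with a trace estimate by Gaussian wave packets in the manner of Berezin [2]. Concealing a change of variance by a random mean is familiar from nonparametric regression; see [14]. The estimator is a one-step correction, in the sense of Le Cam, based on a Whittle-type score. For rounded data we also use the idea of consistent reconstruction from Thao and Vetterli [13].

We use the coordinates $\theta=(h,a)$, where $h=HK$ and $a=\pi/(2H)$. Estimates hold for large $N$, uniformly in $f$ and locally uniformly in $\theta$. The positive constants $c,C$ may depend on $R$, $r$ and an auxiliary number $\eta>0$. Constants implied by $O(\eta)$ do not depend on $\eta$.

By [8], we may take
$$Z(t)=\sqrt{K/\Gamma(1-K)}\int_0^\infty(1-e^{-st^{2H}})s^{-(1+K)/2}\,dW_s$$
with a Brownian motion $W$. Substituting $s=e^{2Hv}$ shows that $u\mapsto Z(e^{-u})$ is the image of white noise under the operator
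$$A_\theta\psi(u)=c_\theta\int_{\mathbb R} e^{-hv}\big(1-\exp(-e^{2H(v-u)})\big)\psi(v)\,dv=e^{-hu}\big(\gamma_\theta(D)\psi\big)(u).\tag{3.1}$$
Here $c_\theta^2=2h/\Gamma(1-K)$, $D=-i\,d/dv$, and
$$\gamma_\theta(\lambda)=-\frac{c_\theta}{2H}\,\Gamma\Big(\frac{i\lambda-h}{2H}\Big).$$
The second equality in (3.1) follows from $\int_0^\infty(1-e^{-s})s^{z-1}ds=-\Gamma(z)$ for $-1<\operatorname{Re}z<0$. Thus $e^{hu}Z(e^{-u})$ is stationary with spectral density $\rho_\theta/(2\pi)$, where $\rho_\theta=|\gamma_\theta|^2$ is even and positive. Stirling's expansion and its derivatives give
$$\log\rho_\theta(\lambda)=-a|\lambda|-(1+K)\log(1+|\lambda|)+O(1),\qquad \nabla_\theta\log\rho_\theta(\lambda)=(0,-|\lambda|)+O(\log(2+|\lambda|)).\tag{3.2}$$
They also show that $\partial_\lambda\log\rho_\theta$, $\partial_\lambda^2\log\rho_\theta$ and $\partial_\lambda\partial_a\log\rho_\theta$ are bounded, and that $\partial_\lambda\log\rho_\theta\to-a$ as $\lambda\uparrow\infty$.

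We treat three cases together: (S) is part 1 of Theorem 2.1, (C) is part 2, and (R) is Theorem 2.2. In case (C), $\Theta$ means $\Theta_N$. In case (R), we write $\delta=N^{-r}$. Define a frequency scale $\Lambda$, a perturbation size $\nu$ and a boundary $b_\theta$ as follows.

| Case | $\Lambda$ | $\nu(u)$ | $b_\theta(x)$ |
|---|---|---|---|
| (S) | $L$ | $e^{-u/2}$ | $(1-2h)x$ |
| (C) | $\log L$ | $e^{-u/2}$ | $1/2$ |
| (R) | $L$ | $\delta e^{u}/N$ | $2(1+r)-2(1+h)x$ |

Let
$$\Omega_\theta=\{(x,y):0<x<1,\ 0<ay<b_\theta(x)\},\qquad Q_\theta=\min_\beta\int_{\Omega_\theta}(2x-\beta y)^2\,dx\,dy .$$
Integration gives $Q_\theta=(1-2h)/(4a)$, $7/(24a)$ and $2J/a$, respectively. In all three cases, therefore,
$$\sigma_N^2=\frac{2\pi}{Q_\theta L^3\Lambda}.\tag{3.3}$$

We write $u_k=\log(N/k)$, $\varphi(x)=\pi^{-1/4}e^{-x^2/2}$ and $\varphi_{v,\lambda}(x)=e^{i\lambda(x-v)}\varphi(x-v)$. We shall also use the following fact. If $\xi$ is normal with standard deviation $\varsigma$, then
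$$\text{the density of }\xi\bmod\delta\text{ differs from }1/\delta\text{ by at most }1/\varsigma.\tag{3.4}$$
Indeed, a Riemann sum of mesh $\delta$ differs from the integral by at most $\delta$ times the total variation of the integrand.

We begin with the lower bounds. Fix an interior point $\theta_0=(h_0,a_0)$ of $\Theta$. In case (C), take $h_0=1/2$ and $H_0$ in the interior of $I$. Let $\beta$ be the minimizer defining $Q_{\theta_0}$, and put
$$\theta_s=\theta_0+s\,(1,-\beta L/\Lambda),\qquad|s|\le L^{-3/2}.$$
These points lie in $\Theta$ for large $N$. Let $A:L^2(\mathbb R)\to\mathbb C^N$ be $A_{\theta_s}$ followed by evaluation at $u_1,\dots,u_N$. Then $AA^*$ is the covariance matrix of $(Z(t_k))_{k=1}^N$.

Let $G(u)=\xi_0+\xi_1u+\int_0^u\widetilde W_x\,dx$. The standard normal variables $\xi_0,\xi_1$, the Brownian motion $\widetilde W$ and $Z$ are taken independent. Define
$$f_0(e^{-u})=L^{-4}\nu(u)G(u),\qquad0\le u\le L,$$
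and extend $f_0$ linearly to $f_0(0)=0$. The covariance matrix $\Sigma^\circ$ of $(f_0(t_k))_{k=1}^N$ is nonsingular and does not depend on $s$. Set
$$\mu(v,\lambda)=\min\big\{1,|(\Sigma^\circ)^{-1/2}A\varphi_{v,\lambda}|^2\big\},\qquad\|w\|_\mu^2=\frac1{2\pi}\iint w^2\mu\,dv\,d\lambda .$$
Finally, with derivatives evaluated at $\theta_s$, set
$$m(v,\lambda)=m_1(v)+m_2(\lambda),\qquad m_1(v)=2\partial_h\log c_\theta-2v,\qquad m_2(\lambda)=-\frac{\beta L}{\Lambda}\partial_a\log\rho_\theta(\lambda).$$

**Lemma 3.1.** *Let $\chi=\chi(\lambda)\in[0,1]$ be even with Lipschitz constant $\varepsilon\le1$. Let $S$ be a real symmetric matrix, independent of $s$, with $S\ge A(1-\chi)(D)A^*$ for all $s$. The Fisher information $\mathcal I(s)$ of the centered normal laws with covariance $\Sigma_s=A\chi(D)A^*+S+\Sigma^\circ$ satisfies*
$$\sqrt{2\mathcal I(s)}\le\|\chi m\|_\mu+\varepsilon\|m\|_\mu+C(L/\Lambda)\|1\|_\mu .$$

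*Proof.* Let $M=m_1(v)+m_2(D)$. Differentiate the first expression in (3.1) with respect to $h$ and the second with respect to $a$. The imaginary part of $\partial_a\log\gamma_\theta(D)$ commutes with $\chi(D)$ and cancels, so
$$\partial_s\Sigma_s=\tfrac12A\big(\chi(D)M+M\chi(D)\big)A^* .$$
Since $\Sigma_s\ge AA^*+\Sigma^\circ$, the operator $U=A^*\Sigma_s^{-1/2}$ is a contraction and $|U^*\varphi_{v,\lambda}|^2\le\mu(v,\lambda)$. Its columns $\psi_1,\dots,\psi_N$ are Schwartz functions. The matrix $\Sigma_s^{-1/2}(\partial_s\Sigma_s)\Sigma_s^{-1/2}$ is the Hermitian part of $U^*\chi(D)MU$, and its squared Hilbert–Schmidt norm is $2\mathcal I(s)$. Thus
$$2\mathcal I(s)\le\sum_k\|\chi(D)M\psi_k\|^2 .$$

The map $T\psi(v,\lambda)=\langle\psi,\varphi_{v,\lambda}\rangle$ is an isometry into $L^2(dv\,d\lambda/2\pi)$. For a Lipschitz function $w$, Plancherel's theorem gives
$$\|T(w\psi)-w(v)T\psi\|^2=\iint|w(x)-w(v)|^2|\psi(x)|^2\varphi(x-v)^2\,dx\,dv\le\operatorname{Lip}(w)^2\|\psi\|^2 .$$
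On the Fourier side, the same computation bounds $T(w(D)\psi)-w(\lambda)T\psi$. The Lipschitz constants of $m_1$ and $m_2$ are $O(L/\Lambda)$. Applying these estimates to $\chi$, $m_1$ and $m_2$ yields
$$\|\chi(D)M\psi\|\le\|\chi\,T(M\psi)\|+\varepsilon\|T(M\psi)\|\le\|\chi m\,T\psi\|+\varepsilon\|m\,T\psi\|+C(L/\Lambda)\|T\psi\| .$$
Now use Minkowski's inequality and $\sum_k|T\psi_k(v,\lambda)|^2=|U^*\varphi_{v,\lambda}|^2\le\mu(v,\lambda)$. $\square$

**Lemma 3.2.** *Uniformly in $s$, we have $\mu(Lx,\Lambda y)\le Ce^{-c(|x|+|y|)}$. Moreover, $\mu(Lx,\Lambda y)\to0$ uniformly in $s$ if $y\ne0$ and $x\notin[0,1]$. In cases (S) and (R), this also holds if $x\in[0,1]$ and $a_0|y|>b_{\theta_0}(x)$.*

*Proof.* Write $\theta=\theta_s$ and $\psi=\gamma_\theta(D)\varphi_{v,\lambda}$, and define $\alpha$ by $e^{\alpha(u)}=e^{-2hu}/\nu(u)^2$. The function $\alpha$ is affine with slope in $[-4,4]$. In cases (S) and (R) it equals $Lb_\theta(u/L)$. In case (C) it is bounded on $[0,L]$.

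The squared Cameron–Martin norm associated with $G$ is $|F(0)|^2+|F'(0)|^2+\int_0^L|F''|^2$. Restriction to finitely many points does not increase a Cameron–Martin norm. Taking $F=L^4e^{\alpha/2}\psi$, we obtain
$$\mu(v,\lambda)\le CL^8\sum_{j=0}^2\int_0^Le^{\alpha(u)}|\psi^{(j)}(u)|^2\,du .$$
Here
$$\psi^{(j)}(u)=(2\pi)^{-1/2}\int(i\xi)^j\gamma_\theta(\xi)\varphi(\xi-\lambda)e^{i\xi(u-v)}\,d\xi .$$
The poles of $\gamma_\theta$ are the simple poles $i(2Hl-h)$, $l=0,1,\dots$, and all have modulus at least $h$. Fix $q\ge4$. Move the contour upward if $u\ge v$ and downward otherwise, to a horizontal line with $|\operatorname{Im}\xi|\in[q/2,q/2+2]$ at distance at least $H$ from the poles. Stirling's formula bounds the new integral. Each of the finitely many residues is at most $C_qe^{-\lambda^2/2-h|u-v|}$ in modulus. Hence
$$|\psi^{(j)}(u)|^2\le C_q\Big((1+|\lambda|)^{C_q}e^{-a|\lambda|-q|u-v|}+e^{-\lambda^2-2h|u-v|}\Big).$$
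Let $v_*$ be the point of $[0,L]$ nearest to $v$. Since $|u-v|=|u-v_*|+|v-v_*|$ for $u\in[0,L]$,
$$\mu(v,\lambda)\le C_qL^9\Big((1+|\lambda|)^{C_q}e^{\alpha(v_*)-a|\lambda|-q|v-v_*|}+e^{C\Lambda-\lambda^2-2h|v-v_*|}\Big).$$
For $q=4$ this gives $\mu(Lx,\Lambda y)\le\exp\big(\Lambda(C-c|x|-c|y|)\big)$. Together with $\mu\le1$, this proves the first assertion. The last assertion also follows with $q=4$. For the second, choose $q$ large in terms of $x$. $\square$

*Proof of the lower bounds in Theorems 2.1 and 2.2.* We construct a Gaussian perturbation $f$, independent of $Z$, such that $(Z(t_k)+f(t_k))_k$ has a covariance $\Sigma_s$ as in Lemma 3.1. In cases (S) and (C), let $\mathcal B$ be the event $f\notin\mathcal F_R$. In case (R), let $\mathcal B$ be the event that adding $f$ changes some rounded observation. We shall arrange that
$$\sup_s\mathbb P(\mathcal B)=o(1/\Lambda).\tag{3.5}$$
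If $f(e^{-u})=F(u)$ on $[0,L]$ and $f$ is extended linearly to the origin, then its energy is
$$e^LF(L)^2+\int_0^Le^uF'(u)^2\,du.\tag{3.6}$$
Also, $\mathbb EG(u)^2+\mathbb EG'(u)^2\le CL^3$ on $[0,L]$. So in cases (S) and (C), $f_0$ has expected energy $O(L^{-4})$.

In cases (S) and (R), take $f=f_0$, $\chi=1$ and $S=0$. In case (S), Markov's inequality gives (3.5). In case (R), the standard deviation of $Z(t_k)$ is at least $c/N\ge c\delta$. By (3.4),
$$\mathbb P(\mathcal B)\le\frac C\delta\sum_k\mathbb E|f_0(t_k)|\le CL^{-5/2}\sum_k\frac1k\le CL^{-3/2}.$$

In case (C), the drift must also cancel the dependence of the high frequencies on $s$. Fix a small $\eta>0$. Let $\chi=1$ for $a_0|\lambda|\le(\frac12+\eta)\Lambda$, let $\chi=0$ for $a_0|\lambda|\ge(\frac12+2\eta)\Lambda$, and interpolate linearly. Then $\varepsilon=O(1/\Lambda)$, and (3.2) gives
$$\int(1+\lambda^4)(1-\chi)\rho_{\theta_s}\,d\lambda\le\omega:=C\Lambda^4L^{-1/2-\eta}.$$
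Let $X_s$ be the image of a fixed white noise under $e^{-(h_0+s)u}\sqrt{(1-\chi)\rho_{\theta_s}}(D)$, sampled at the points $u_k$. Its covariance matrix is $\Pi_s=A(1-\chi)(D)A^*$.

Define an invertible matrix $B$ by $(By)_k=\sqrt N(y_k-y_{k-1})$, with $y_0=0$. Then $|By|^2$ is the energy of the piecewise linear interpolant of $y$, which is the least energy of any interpolant. We have $e^{u-2(h_0+s)u}\le C$ on $[0,L]$ and $|\partial_s\log\rho_{\theta_s}|\le CL(1+|\lambda|)$. So (3.6) gives
$$\mathbb E|BX_s|^2\le CL\omega,\qquad\mathbb E|B\partial_sX_s|^2\le CL^3\omega .$$
By the Cauchy–Schwarz inequality, $E_s=B(\partial_s\Pi_s)B^{\top}$ has trace norm at most $CL^2\omega$. With $|E_s|=(E_s^2)^{1/2}$, put
$$S=\Pi_0+B^{-1}\Big(\int_{-L^{-3/2}}^{L^{-3/2}}|E_s|\,ds\Big)(B^{-1})^{\top}.$$
Then $S\ge\Pi_s$ for all $s$, and
$$\operatorname{tr}B(S-\Pi_s)B^\top\le CL^{1/2}\omega\le C\Lambda^4L^{-\eta}.$$
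Let $f_1$ be the piecewise linear interpolant of an independent $\mathcal N(0,S-\Pi_s)$ vector, and take $f=f_0+f_1$. The observations have covariance $AA^*+S-\Pi_s+\Sigma^\circ=\Sigma_s$. The trace above is the expected energy of $f_1$, so (3.5) follows from Markov's inequality.

We now bound the information in all three cases. By (3.2), $m(Lx,\Lambda y)/L$ converges to $-(2x-\beta|y|)$ and is $O(1+|x|+|y|)$. Lemma 3.2 and dominated convergence give
$$\|1\|_\mu^2=O(L\Lambda),\qquad\|m\|_\mu^2=O(L^3\Lambda),\qquad\limsup_{N}\sup_s\frac{\|\chi m\|_\mu^2}{L^3\Lambda}\le\frac{Q_{\theta_0}+O(\eta)}{\pi}.$$
The term $O(\eta)$ is needed only in case (C). By Lemma 3.1,
$$\sup_s\mathcal I(s)\le\big(Q_{\theta_0}+O(\eta)+o(1)\big)\frac{L^3\Lambda}{2\pi}.$$

We use the van Trees inequality [3] with the squared cosine prior. For centered normal laws whose nonsingular covariance is continuously differentiable in $s\in[-s_0,s_0]$, it states that every estimator $\hat s$ satisfies
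$$\sup_s\mathbb E_s(\hat s-s)^2\ge\Big(\sup_s\mathcal I(s)+\pi^2/s_0^2\Big)^{-1}.$$
Take $s_0=L^{-3/2}$. Given an estimator $\hat h$, let $\hat s$ be the projection of $\hat h-h_0$ onto $[-s_0,s_0]$. We evaluate it on $(Z(t_k)+f(t_k))_k$, after rounding in case (R). By (3.5), the event $\mathcal B$ contributes $o(L^{-3}\Lambda^{-1})$ to the risk of $\hat s$. Its complement contributes at most the maximal risk of $\hat h$ at $\theta_s$ in the original model. Since $s_0^{-2}=o(L^3\Lambda)$ and $Q_{\theta_s}\to Q_{\theta_0}$, (3.3) gives $\liminf\mathcal R_N\ge1-O(\eta)$. Let $\eta\downarrow0$. $\square$

For the upper bounds, we first show that rounded data determine $Z(t_k)$ much more accurately than the rounding step.

**Lemma 3.3.** *In case (R) there are statistics $\widetilde Y_1,\dots,\widetilde Y_N$ such that, with probability $1-O(L^{-5})$,*
$$|\widetilde Y_k-Z(t_k)|\le L^{15}\delta/k=L^{15}\nu(u_k)\qquad\text{for all }k .$$

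*Proof.* Consider the blocks $M<k\le2M$, where $M$ is a power of two with $L^{15}\le M\le N/2$. The remaining indices satisfy $k\le2L^{15}$, and for them we take $\widetilde Y_k=Y_k$. Let $d=\lceil L^2\rceil$. In each block, choose measurably a polynomial $p$ of degree at most $d$ with
$$|p(t_k)-Y_k|\le\delta/2+\delta/N,\qquad M<k\le2M,$$
and put $\widetilde Y_k=p(t_k)$. If there is no such polynomial, put $\widetilde Y_k=Y_k$.

The stochastic integral defining $Z(t)$ is an analytic $L^2(\mathbb P)$-valued function on $|\arg t|<\pi/4$. Its $j$th Chebyshev coefficient on $[1,2]$ therefore has norm at most $Ce^{-cj}$. By self-similarity, outside an event of probability $CN^{1+r}e^{-cL^2}$, some polynomial $p_0$ of degree at most $d$ satisfies $|p_0-Z|\le\delta/N$ on $[t_M,t_{2M}]$. In that case $p$ exists.

Divide $[t_M,t_{2M}]$ into $8d^2$ equal cells. Each contains $M'\asymp M/L^4$ grid points of the block. Put $\varepsilon=L^{14}/M\le1/L$, and consider in a given cell the events
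$$Z(t_k)-Y_k\ge(1/2-\varepsilon)\delta .$$
The standard deviation of $Z(t_k)$ is at least $cM/N\ge cM\delta$. By (3.4), each event has probability $\varepsilon(1+O(1/M))$.

The correlation of $Z(t_j)$ and $Z(t_k)$ is nonnegative. It is at most $1-c\log^2(j/k)$, because $\rho_\theta$ is bounded below on $[-1,1]$. Hence the conditional standard deviation of $Z(t_k)$ given $Z(t_j)$ is at least $c\delta|j-k|$. By (3.4), the indicators of two different events have covariance at most $C\varepsilon^2/|j-k|$. The number of events that occur thus has mean $\asymp M'\varepsilon$ and variance at most $CM'\varepsilon(1+\varepsilon L)$. By Chebyshev's inequality, it vanishes with probability at most $C/(M'\varepsilon)\le CL^{-10}$.

The same holds for the events $Z(t_k)-Y_k\le-(1/2-\varepsilon)\delta$. There are $O(L^5)$ cells in all blocks together. So with probability $1-O(L^{-5})$, every $p_0$ exists and every cell contains events of both kinds.

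On this event, let $\Delta=\max|p-p_0|$ over $[t_M,t_{2M}]$. Markov's inequality for polynomials gives $|p'-p_0'|\le2d^2\Delta N/M$. Hence $p-p_0$ or $p_0-p$ is at least $\Delta/2$ on a whole cell. Evaluating at a point of that cell where an event of the first or second kind occurs, respectively, gives $\Delta/2\le\varepsilon\delta+2\delta/N$. Therefore $|p(t_k)-Z(t_k)|\le CL^{14}\delta/k$. $\square$

In case (R), we henceforth write $Y_k$ for $\widetilde Y_k$ and put $f(t_k)=Y_k-Z(t_k)$. Replacing $f$ by zero on the exceptional event changes the risk of a $[0,1]$-valued estimator by $O(L^{-5})=o(\sigma_N^2)$. In case (S), we have $|f(t)|\le R\sqrt t$. We may thus assume that
$$|f(t_k)|\le L^{15}\nu(u_k)\qquad\text{in cases (S) and (R)}.\tag{3.7}$$

Define
$$F_Y(u,\lambda)=\sum_{k=1}^N\frac{Y_k}{k}\,\overline{\varphi_{u,\lambda}(u_k)},\qquad F(u,\lambda)=\int_{\mathbb R}Z(e^{-x})\,\overline{\varphi_{u,\lambda}(x)}\,dx ,$$
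and define $F_Z$ and $F_f$ in the same way as $F_Y$. Since $e^{-hx}\varphi(x-u)=e^{-hu+h^2/2}\varphi(x-u+h)$,
$$\Psi_\theta(u,\lambda):=\mathbb E|F(u,\lambda)|^2=e^{-2hu+h^2}\int\rho_\theta(\lambda+\xi)\varphi(\xi)^2\,d\xi .$$
By (3.2), for $\lambda\ge0$,
$$\log\Psi_\theta(u,\lambda)=-2hu-a\lambda+g_\theta(\lambda),\qquad|g_\theta|+|\nabla_\theta g_\theta|\le C\log(2+\lambda).\tag{3.8}$$
For a candidate parameter $\vartheta$, let
$$P_\vartheta(x,y)=\frac{|F_Y(Lx,\Lambda y)|^2}{\Psi_\vartheta(Lx,\Lambda y)}.$$
Let $\Omega_\theta^\eta$ be the set of points at distance at least $\eta$ from the complement of $\Omega_\theta$.

**Lemma 3.4.** *Let $\theta\in\Theta$ be the true parameter, and let $w$ be a deterministic real function with $|w|\le C$ that vanishes outside $\Omega_\theta^\eta$. Then $X(w)=\int w\,(P_\theta-1)\,dx\,dy$ satisfies*
$$L\Lambda\,\mathbb EX(w)^2\le2\pi\int w^2+o(1),\qquad\|X(w)\|_p\le C_p(L\Lambda)^{-1/2}\quad(2\le p<\infty).$$

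*Proof.* In this proof, $z=(u,\lambda)=(Lx,\Lambda y)$ ranges over the image of $\Omega_\theta^\eta$. Write $F_Y/\sqrt{\Psi_\theta}=\zeta+\zeta_1+\zeta_2$, where the three terms come from $F$, $F_Z-F$ and $F_f$.

We first treat $\zeta$. Let $\omega_\lambda$ be the function $\xi\mapsto\sqrt{\rho_\theta(\lambda+\xi)}\varphi(\xi)$, normalized in $L^2$. By the bounds following (3.2), $\omega_\lambda$ and its first two derivatives are $O(e^{-\xi^2/4})$. Also $\omega_\lambda\to\varphi(\cdot+a/2)$ as $\lambda\uparrow\infty$. Two integrations by parts give
$$k(z,z'):=\big|\mathbb E\zeta(z)\overline{\zeta(z')}\big|=\Big|\int e^{i\xi(u-u')}\omega_\lambda(\xi-\lambda)\omega_{\lambda'}(\xi-\lambda')\,d\xi\Big|\le\frac{Ce^{-(\lambda-\lambda')^2/8}}{1+(u-u')^2}.\tag{3.9}$$
For fixed $z-z'$, we have $k(z,z')^2\to e^{-|z-z'|^2/2}$ as $\lambda\uparrow\infty$. This limit has integral $2\pi$ over the plane. The quantity $|\mathbb E\zeta(z)\zeta(z')|$ obeys the bound (3.9) with $-\lambda'$ in place of $\lambda'$. Since $\lambda,\lambda'\ge\eta\Lambda$, Isserlis' formula and dominated convergence yield
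$$\sup_z\int\big|\operatorname{Cov}\big(|\zeta(z)|^2,|\zeta(z')|^2\big)\big|\,dz'\le2\pi+o(1).$$
Schur's test now gives the first assertion with $|\zeta|^2$ in place of $P_\theta$. The second follows from the equivalence of $L^p$-norms on the second Wiener chaos. It remains to show that $\zeta_1$ and $\zeta_2$ change $X(w)$ by $o((L\Lambda)^{-1/2})$ in every $L^p$.

For $\zeta_1$, put $\Phi(t)=t^{-1}Z(t/N)\overline{\varphi_{u,\lambda}(\log(N/t))}$ for $t>0$, and $\Phi(t)=0$ otherwise. This is an $L^2(\mathbb P)$-valued Schwartz function with integral $F(u,\lambda)$. With $v=\log(N/t)$,
$$\|\Phi^{(j)}(t)\|_2\le C_jL^jt^{-1-j}e^{-hv-(v-u)^2/4}.$$
For every $j\ge2$, Poisson summation gives
$$\Big\|\sum_{k\ge1}\Phi(k)-F(u,\lambda)\Big\|_2\le C\int\|\Phi^{(j)}(t)\|_2\,dt\le C_jL^je^{-j(L-u)}\le C_jL^jN^{-j\eta}.$$
The terms with $k>N$ contribute at most $Ce^{-u^2/2}\le Ce^{-\eta^2L^2/2}$. Since $\Psi_\theta\ge N^{-C}$ and $\zeta_1$ is Gaussian, a large $j$ gives $\|\zeta_1\|_p\le C_p/N$.

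For $\zeta_2$, note that the weights $1/k$ of the points $u_k$ in any unit interval have bounded sum. In cases (S) and (R), (3.7) therefore gives $|F_f(u,\lambda)|\le CL^{15}\nu(u)$. By (3.8),
$$|\zeta_2|^2\le L^Ce^{-L(b_\theta(x)-ay)}\le N^{-c},$$
which suffices. In case (C), the Cauchy–Schwarz inequality gives
$$e^u|F_f(u,\lambda)|^2\le C\sum_k\frac{f(t_k)^2}{k\,t_k}\varphi(u_k-u).$$
By the discrete Hardy inequality,
$$\int e^u|F_f(u,\lambda)|^2\,du\le CN\sum_k\frac{f(t_k)^2}{k^2}\le CN\sum_k\big(f(t_k)-f(t_{k-1})\big)^2\le CR^2 .$$
By (3.8), we have $1/\Psi_\theta\le\Lambda^Ce^uL^{1/2-a\eta}$. Hence $\int|\zeta_2|^2dz=o(\sqrt{L\Lambda})$. As $\zeta_2$ is deterministic in this case, $\int w\zeta\bar\zeta_2\,dz$ is Gaussian. By (3.9) and Schur's test, its second moment is at most $C\int|\zeta_2|^2dz=o(L\Lambda)$. Since $dz=L\Lambda\,dx\,dy$, all error terms have the required size. $\square$

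*Proof of the upper bounds in Theorems 2.1 and 2.2.* Choose two closed discs $\mathcal D_1,\mathcal D_2$, independent of $N$, such that no line through the origin meets both. We may require that they lie in $\Omega_\theta^\eta$ for all $\theta\in\Theta$ and all small $\eta$. Let $\tilde\theta=(\tilde h,\tilde a)$ be a measurable minimizer over $\vartheta\in\Theta$ of
$$\sum_{i=1}^2\Big|\log\frac1{|\mathcal D_i|}\int_{\mathcal D_i}P_\vartheta\Big|.\tag{3.10}$$
Define
$$\kappa_\vartheta=\min\big\{1,\big(\eta^{-1}\operatorname{dist}(\cdot,\Omega_\vartheta^c)-2\big)_+\big\},\qquad w_\vartheta=\frac{\kappa_\vartheta\cdot(2x-\beta_\vartheta y)}{\int\kappa_\vartheta\cdot(2x-\beta_\vartheta y)^2},$$
where $\beta_\vartheta$ minimizes the denominator. Then
$$\int2x\,w_\vartheta=1,\qquad\int y\,w_\vartheta=0,\qquad\int w_\vartheta^2\le\frac{1+O(\eta)}{Q_\vartheta}.\tag{3.11}$$
The map $\vartheta\mapsto w_\vartheta$ is Lipschitz in the supremum norm. If $\vartheta$ is close to $\theta$, then $w_\vartheta$ vanishes outside $\Omega_\theta^\eta$. Our estimator $\hat h$ is the projection onto $[0,1]$ of
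$$\tilde h-\frac1L\int w_{\tilde\theta}\,(P_{\tilde\theta}-1)\,dx\,dy .$$

Let $\Xi$ be the sum of $|X(w)|$ over the six functions $\mathbf 1_{\mathcal D_1}$, $\mathbf 1_{\mathcal D_2}$, $\mathbf 1_{\Omega_\theta^\eta}$, $w_\theta$, $xw_\theta$ and $yw_\theta$. Lemma 3.4 with $p=20$ gives $\mathbb P(\Xi>L^{-1/4})=O(L^{-5})=o(\sigma_N^2)$. We work on the complementary event, and every $o(1)$ below is bounded by a deterministic null sequence.

Put $\tau=(L(\tilde h-h),\Lambda(\tilde a-a))$. By (3.8), on $\Omega_\theta^\eta$ we have
$$P_{\tilde\theta}=P_\theta e^{\Delta},\qquad\Delta(x,y)=2x\tau_1+y\tau_2+o(1)|\tau| .$$
The contrast (3.10) is at most $C\Xi$ at $\theta$, and hence also at $\tilde\theta$. By the mean value theorem for integrals, each disc contains a point where $|\Delta|\le C\Xi$. These two points are uniformly linearly independent, so $|\tau|\le C\Xi$. In particular,
$$\|w_{\tilde\theta}-w_\theta\|_\infty\le C|\tau|/\Lambda=o(1)\Xi .$$
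We also have $\int_{\Omega_\theta^\eta}P_\theta\le C$. Expanding $e^\Delta$ and using (3.11), we get
$$\int w_{\tilde\theta}(P_{\tilde\theta}-1)=X(w_\theta)+\tau_1+2\tau_1X(xw_\theta)+\tau_2X(yw_\theta)+o(1)\Xi=X(w_\theta)+\tau_1+o(1)\Xi .$$
Therefore $L|\hat h-h|\le|X(w_\theta)|+o(1)\Xi$. Lemma 3.4 and (3.11) give, uniformly in $\theta$ and $f$,
$$L^3\Lambda\,\mathbb E(\hat h-h)^2\le\frac{2\pi(1+O(\eta))}{Q_\theta}+o(1).$$
By (3.3), $\limsup\mathcal R_N\le1+O(\eta)$. Letting $\eta\downarrow0$ completes the proof of Theorem 2.2 and of parts 1 and 2 of Theorem 2.1. $\square$

*Proof of part 3 of Theorem 2.1.* Let $Z_0$ and $Z_1$ be independent trifractional Brownian motions with the two given parameters, and put $h_i=H_iK_i$. Their trajectories are absolutely continuous [8], and
$$\mathbb E\int_0^1Z_i'(t)^2dt=C\int_0^1t^{2h_i-2}dt<\infty .$$
So each $Z_i$ is a centered Gaussian element of the separable Hilbert space of functions of finite energy that vanish at zero. Such an element charges every ball about the origin. Hence $\mathbb P(Z_0\in\mathcal F_R,\,Z_1\in\mathcal F_R)>0$.

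Suppose that $\hat h_N$ were consistent in the stated sense, and apply it to $Z_0+Z_1$. Fix $0<\varepsilon<(h_1-h_0)/2$. Conditioning on $Z_{1-i}$, which then plays the role of the drift, and using dominated convergence, we obtain
$$\mathbb P\big(|\hat h_N-h_i|>\varepsilon,\ Z_{1-i}\in\mathcal F_R\big)\to0,\qquad i=0,1 .$$
For every $N$, these two events cover $\{Z_0\in\mathcal F_R,\,Z_1\in\mathcal F_R\}$. This is a contradiction. $\square$

## References

[1] G. Baxter. A strong limit theorem for Gaussian processes. *Proc. Amer. Math. Soc.* 7 (1956), 522–527.

[2] F. A. Berezin. Covariant and contravariant symbols of operators. *Math. USSR-Izv.* 6 (1972), 1117–1151.

[3] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1 (1995), 59–79.

[4] E. G. Gladyshev. A new limit theorem for stochastic processes with Gaussian increments. *Theory Probab. Appl.* 6 (1961), 52–61.

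[5] A. Gloter and M. Hoffmann. Estimation of the Hurst parameter from discrete noisy data. *Ann. Statist.* 35 (2007), 1947–1974.

[6] X. Han. A Gladyshev theorem for trifractional Brownian motion and $n$-th order fractional Brownian motion. arXiv:2105.02385, 2021.

[7] X. Han and A. Schied. The roughness exponent and its model-free estimation. arXiv:2111.10301, 2021.

[8] P. Lei and D. Nualart. A decomposition of the bifractional Brownian motion and some applications. *Statist. Probab. Lett.* 79 (2009), 619–624.

[9] C. Ma. The Schoenberg–Lévy kernel and relationships among fractional Brownian motion, bifractional Brownian motion, and others. *Theory Probab. Appl.* 57 (2013), 619–632.

[10] R. Norvaiša. A complement to Gladyshev's theorem. *Lith. Math. J.* 51 (2011), 26–35.

[11] B. L. S. Prakasa Rao. Singularity for bifractional and trifractional Brownian motions based on their Hurst indices. arXiv:2105.07156, 2021.

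[12] A. Qaqish, S. Banerjee and D. Li. Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080, 2026.

[13] N. T. Thao and M. Vetterli. Deterministic analysis of oversampled A/D conversion and decoding improvement based on consistent estimates. *IEEE Trans. Signal Process.* 42 (1994), 519–531.

[14] L. Wang, L. D. Brown, T. T. Cai and M. Levine. Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36 (2008), 646–664.

[15] W. Wu and Q. Peng. Estimation of the self-similarity index of non-stationary increments self-similar processes via Lamperti transformations. arXiv:2602.21764, 2026.
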